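# Partial Averaging Destabilizes Decentralized Adaptive Min-Max Methods Even with Identical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized adaptive methods for min-max games let each node choose its own coordinate-wise learning rates and average its iterate with its neighbours. For one such method, DADAM³, we ask whether this averaging can do harm when all nodes hold the same game. We show that it can. For every network with inexact averaging and every number of averaging steps per iteration, there is a convex-concave game in four variables that a single node solves, and that exact averaging solves, but on which the network fails for all small step-sizes. We give the exact small-step stability criterion for bilinear games. Under the Minty condition we prove a non-asymptotic bound whose error floor has the optimal leading constant. With growing batches, accuracy $\epsilon$ requires exactly $\log(1/\epsilon)/\log(1/\rho)+O(1)$ averaging steps per iteration, where $\rho$ is the mixing rate. With large batches from the start, one step suffices.

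**Keywords:** decentralized optimization, adaptive learning rates, min-max games, Minty variational inequality, instability

## 1. Introduction

Large adversarial models are commonly trained on many machines with Adam-type learning rates. Barazandeh, Huang and Michailidis [1] proposed DADAM³ for doing so without a central server. All nodes sample from one distribution. Each takes an optimistic AMSGrad-type step using its own second-moment estimate, and the iterates are then averaged $t$ times with a mixing matrix $W$. The guarantee in [1] needs $t$ of order $\log(1/\epsilon)$. The authors regard this as a requirement of the analysis, and remark that one step works in practice.

Since the nodes hold the same game, each could solve it alone. It is therefore natural to ask: *can communication make them fail, and if so, how much averaging is safe?*

The answer comes from a competition between two terms of the same order. Let $\eta$ be the step-size, $L$ the Lipschitz constant and $\delta$ the relative spread of the learning rates across nodes. Let $\gamma$, of order $\rho^t$, measure the imperfection of the averaging. Optimism reduces the squared distance to a solution $x_*$ by about $\eta^2|\nabla F|^2$ per iteration. Unequal rates keep the nodes about $\eta\gamma\delta|\nabla F|$ apart. This displacement is correlated with the rates, and it can increase the squared distance by $2\eta^2\gamma\delta^2L|\nabla F|\,|x-x_*|$. The step-size cancels, so progress can stop at

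$$|\nabla F(x)|=2\gamma\delta^2L\,|x-x_*|. \tag{1}$$

We prove that (1) is the true worst case, including the constant 2.

Section 2 discusses earlier work, and Sections 3 and 4 describe the problem and the algorithm. Section 5 states the results, and Section 6 evaluates them on two rings. All proofs are in the Supplement.

## 2. Related Work

### 2.1 Decentralized Adaptive Methods

DADAM³ builds on AMSGrad [2] and DADAM [3]. Chen et al. [4] showed that DADAM can converge to a non-stationary point, and Huang et al. [5] proved a similar failure for min-max problems. Both restore convergence by making the nodes agree on their rates. Their counterexamples use different objectives at different nodes, so that unequal rates reweight the sum and move its solution. That effect persists under exact averaging and disappears with identical data. In our examples the data are identical and the solution does not move. It becomes unstable, and only under inexact averaging.

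### 2.2 Stability of Min-Max Dynamics

Terms of second order in the step-size are known to affect stability in games [6], and Adam without optimism diverges on bilinear games on a single machine [7]. Here the single-machine method converges. The idea that diffusive coupling can destabilize stable units goes back to Turing [8] and Smale [9]. Our upper bound uses the standard energy identity for Popov's optimistic method [10].

### 2.3 Decentralized Min-Max Problems

Liu et al. [11] analyze a non-adaptive optimistic method under the Minty condition, with logarithmically many averaging steps. Beznosikov et al. [12] use one step, also without adaptivity, and allow heterogeneous data and changing networks. For identical data and batch size $b$, their bound on the squared gradient has a term of order $b^{-1/2}$. Corollary 5.5 gives $\tilde O(b^{-1})$ for an adaptive method on a fixed network. Tam et al. [13] handle monotone problems with a different fixed scalar step-size at each node by redesigning the mixing step. We know of no earlier lower bound on the number of averaging steps for identical data.

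## 3. Preliminaries and Problem Formulation

Each of $M$ nodes has independent sample access to the game

$$\min_\theta\max_\alpha F(\theta,\alpha)=\mathbb E_\xi f(\theta,\alpha;\xi),\qquad x=(\theta,\alpha)\in\mathbb R^d.$$

As in [1], $\nabla F=(\nabla_\theta F,-\nabla_\alpha F)$ denotes the signed gradient, and likewise for other functions.

**Definition 3.1.** A random point $z$ is an $\epsilon$-stochastic first-order Nash equilibrium ($\epsilon$-SFNE) if $\mathbb E|\nabla F(z)|^2\le\epsilon^2$.

**Notation.** A capital letter $X=(x_1,\dots,x_M)$ stacks local vectors, $\bar x$ is their mean, and $\|X\|^2=\frac1M\sum_i|x_i|^2$. Matrices of size $M\times M$ act on the node index, and $\Pi=I-\frac1M\mathbf 1\mathbf 1^\top$. For a random sequence of scalars, vectors or stacks, put

$$\|Y\|_N^2=\frac1N\sum_{k=1}^N\mathbb E\|Y_k\|^2 .$$

The matrix $W$ is symmetric and doubly stochastic, with $\rho=\|W\Pi\|<1$. Define

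$$A=W^t,\qquad \Gamma=\sum_{j\ge1}A^j\Pi,\qquad\gamma=\|\Gamma\| .$$

Thus $\gamma$ is the largest value of $|\lambda/(1-\lambda)|$ over the eigenvalues $\lambda\ne1$ of $A$, and

$$\rho^t/2\le\gamma\le\rho^t/(1-\rho). \tag{2}$$

A single node and exact averaging both have $\gamma=0$.

## 4. The Decentralized Adaptive Momentum Algorithm

**Algorithm 1 (DADAM³ [1]).** Fix $\beta_0,\beta_{1,1},\beta_2,\beta_3\in[0,1)$ and let $\beta_{1,k}=\beta_{1,1}\beta_0^{k-1}$. Start with $x_{i,0}=x_0$, $m_{i,0}=v_{i,0}=d_{i,0}=0$ and $\tilde v_{i,0}>0$. For $k\ge1$, with entrywise operations on local vectors:

1. $Z_k=A(X_{k-1}-\eta D_{k-1})$.
2. $\hat g_{i,k}$ is the mean of $b_k$ fresh samples of $\nabla f(z_{i,k};\xi)$.
3. $m_{i,k}=\beta_{1,k}m_{i,k-1}+(1-\beta_{1,k})\hat g_{i,k}$.
4. $v_{i,k}=\beta_2v_{i,k-1}+(1-\beta_2)\hat g_{i,k}^2$.
5. $\tilde v_{i,k}=\beta_3\tilde v_{i,k-1}+(1-\beta_3)\max(\tilde v_{i,k-1},v_{i,k})$.
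6. $d_{i,k}=P_{i,k}m_{i,k}$, where $P_{i,k}=\operatorname{diag}(\tilde v_{i,k}^{-1/2})$.
7. $X_k=A(X_{k-1}-\eta D_k)$.

We call the diagonal entries of $P_{i,k}$ the *rates*. Their *spread* $\delta_k$ at the start of iteration $k$ is defined by

$$\delta_k^2=\max_{r\le d}\frac1M\sum_{i=1}^M\Big(\frac{[P_{i,k-1}]_{rr}}{[\bar P_{k-1}]_{rr}}-1\Big)^2 .$$

The rates stop changing once the gradients stay small, so differences caused by early samples can last forever. The momentum weight also tends to zero. Near an equilibrium, the limiting noiseless dynamics is therefore the *frozen iteration*: steps 1 and 7 with $d_{i,k}=P_i\nabla F(z_{i,k})$ for fixed positive diagonal matrices $P_i$. Rescaling the coordinates makes $\bar P=I$.

## 5. Convergence Analysis

### 5.1 Bilinear Games

Let $p_r,p'_s\in\mathbb R^M$ list the frozen rates of $\theta_r$ and $\alpha_s$ over the nodes, and put $\Sigma_{rs}=\frac1Mp_r^\top\Gamma p'_s$. Write $\circ$ for the entrywise product.

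**Theorem 5.1.** Let $F=\theta^\top B\alpha$, where $B$ is square, with distinct positive singular values $\omega_j$ and unit left and right singular vectors $u_j,u'_j$. Let $\bar P=I$. As $\eta\to0$, the frozen iteration has, for each $j$, a conjugate pair of eigenvalues satisfying

$$|\zeta_j|^2=1-\eta^2\omega_j\big(\omega_j+2u_j^\top(\Sigma\circ B)u'_j\big)+O(\eta^3).$$

Its other eigenvalues stay in a disc of radius less than one. Hence, for all small $\eta$, it is stable if every bracket is positive and unstable if one is negative.

In particular, let $\rho>0$ and $t\ge1$. For almost every choice of rates on $\mathbb R^2\times\mathbb R^2$, some bilinear game is unstable for all small $\eta$.

### 5.2 Games Satisfying the Minty Condition

We use the assumptions of [1]. They are needed only on a ball $\mathcal B$ with centre $x_*$ and radius $R_0$.

**Assumption A.** On $\mathcal B$, the field $\nabla F$ is $L$-Lipschitz. The samples $\nabla f$ are unbiased, have variance at most $\sigma^2$, and have entries bounded by $G_\infty$. The entries of $\tilde v_{i,0}$ lie in $[G_0^2,G_\infty^2]$, with $G_0>0$.

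**Assumption B (Minty condition).** $\langle\nabla F(x),x-x_*\rangle\ge0$ on $\mathcal B$.

**Assumption C.** Almost surely, all $z_{i,k}$ lie in $\mathcal B$.

Let $[p_-,p_+]\subseteq[1/G_\infty,1/G_0]$ be a deterministic interval containing the diagonal entries of every $\bar P_k$, and let $\kappa=p_+/p_-$. Put $\bar\delta=\|\delta\|_N$ and $S^2=\frac1N\sum_{k\le N}\sigma^2/b_k$.

**Theorem 5.2 (upper bound).** Suppose Assumptions A–C hold. There is a constant $C$, depending only on $d,L,R_0,G_0,G_\infty,\rho$ and the $\beta$'s, such that for all $\eta\le1/C$ and $t,N\ge1$,

$$\|\nabla F(\bar z)\|_N\le(2+C\eta)\sqrt\kappa\,\gamma L\,\big\|\delta^2(\bar z-x_*)\big\|_N+C\mathcal E,$$

where

$$\mathcal E=\frac1{\eta\sqrt N}+\frac S{\sqrt M}+\sqrt\eta\,\gamma S+\sqrt{\gamma\bar\delta S}+\eta\gamma\bar\delta .$$

As $N\to\infty$ and $S\to0$, this bounds the squared gradient by $O(\rho^{2t})$, uniformly in $M$ and $\eta$. The corresponding term in [1] is proportional to $M\rho^t/(1-\rho^t)$.

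The next theorem shows that the floor is attained by the full algorithm, with momentum and changing rates.

**Theorem 5.3 (lower bound).** Fix $W$ with $\rho>0$, the $\beta$'s, $\nu\in(0,\frac12]$ and $\delta\in(0,M^{-1/2})$. There are constants $R,\eta_0,\pi_0,G_\infty>0$, independent of $t$, with the following property.

For each $t\ge1$, put $\omega=(1-\nu)\min\{1,2\gamma\delta^2\}$. There are a stochastic game on $\mathbb R^2\times\mathbb R^2$ with convex-concave $F$, and a starting point, such that for every $\eta\in(0,\eta_0]$:

**(a)** If $b_k=k+1$ and all entries of all $\tilde v_{i,0}$ equal $\frac14$, then with probability at least $\pi_0$,

$$|\nabla F(\bar z_k)|\ge\omega R/2\quad\text{and}\quad|\nabla F(z_{i,k})|\ge\omega R/2\qquad\text{for all }i,k.$$

**(b)** With exact gradients and suitable $\tilde v_{i,0}$, we have $\bar P_k=I$ and $\delta_k=\delta$ for all $k$, and

$$|\bar z_k-x_*|\ge R/2,\qquad|\nabla F(\bar z_k)|\ge(\omega-\nu)|\bar z_k-x_*| .$$

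In both cases Assumptions A–C hold with $L=1+\nu$, $G_0=\frac12$ and $R_0=\frac18$. They also hold when the same game is run on a single node or with exact averaging.

Three remarks follow.

**(1)** By Theorem 5.2, a single node and the exactly averaged method both solve the game in (a), with $\|\nabla F(\bar z)\|_N^2=O(\log N/N)$. The failure is caused by partial averaging.

**(2)** The constant 2 in Theorem 5.2 is optimal for every $W$ with $\rho>0$ and every $t$. Suppose it could be replaced by $c$. Apply that bound to (b) with $2\gamma\delta^2\le1$, and let $N\to\infty$ and then $\eta\to0$. This gives $\omega-\nu\le c(1+\nu)\gamma\delta^2$. Letting $\nu\to0$ yields $c\ge2$.

**(3)** Our probability $\pi_0$ is small. However, the algorithm acts coordinate-wise, so a direct sum of $n$ independent copies fails with probability at least $1-(1-\pi_0)^n$.

### 5.3 The Number of Averaging Steps

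**Corollary 5.4.** Fix $W$ with $\rho>0$, the problem constants of Theorem 5.3, a sufficiently small $\eta$, and $b_k=k+1$. Let $t_*(\epsilon)$ be the least $t$ such that some $\bar z_k$ is an $\epsilon$-SFNE on every problem satisfying Assumptions A–C with these constants. Then

$$t_*(\epsilon)=\frac{\log(1/\epsilon)}{\log(1/\rho)}+O(1)\qquad(\epsilon\to0).$$

This remains true if all nodes must be initialized identically.

**Corollary 5.5.** Under the hypotheses of Theorem 5.2, the following hold for every $t\ge1$.

**(a)** If all $\tilde v_{i,0}$ are equal, $b_k=b$ and $\eta\le1/(C\sqrt M)$, then

$$\|\nabla F(\bar z)\|_N^2\le C\Big(\frac1{\eta^2N}+\frac{\log(2MN)}b\Big).$$

**(b)** Suppose that after step 5 each node also takes the entrywise maximum with its neighbours' $\tilde v_{j,k-1}$. Then, for any batch sizes,

$$\|\nabla F(\bar z)\|_N^2\le C\Big(\frac1{\eta^2N}+\frac MN+S^2\Big).$$

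The remedy in (b) is a form of the rate consensus proposed in [4, 5]. Part (a) needs no change to the algorithm. Thus the two batch schedules that [1] proposes for a fixed network behave differently.

| Setting | Sufficient $t$ in [1] | This paper |
|---|---|---|
| $b_k=k+1$ | $2\log_{1/\rho}(1/\epsilon)+O(1)$ | $\log_{1/\rho}(1/\epsilon)+O(1)$, necessary and sufficient |
| Constant $b=\tilde\Theta(\epsilon^{-2})$, equal initial rates | $2\log_{1/\rho}(1/\epsilon)+O(1)$ | $1$ |
| $b_k=k+1$, neighbours share $\tilde v$ | not considered | $1$ |

*Table 1: Averaging steps per iteration for an $\epsilon$-SFNE on a fixed network.*

## 6. Evaluation on Ring Networks

The experiments in [1] use rings of 5 and 15 nodes with weights $1/3$. We apply Theorem 5.1 to these networks with $t=1$. The vector $c_i=\cos(2\pi i/M)$ has $\|c\|^2=\frac12$ and eigenvalue $\lambda=(1+2\cos(2\pi/M))/3$.

**Fifteen nodes.** Here $\gamma=\lambda/(1-\lambda)\approx16.35$. Take $F=\theta\alpha$, with rates $1+c_i/4$ for $\theta$ and $1-c_i/4$ for $\alpha$. The bracket equals $1-\gamma/16<0$. Rates within 25% of their mean thus destabilize the simplest bilinear game.

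**Five nodes.** Here $\gamma\approx1.17$. Write $\theta_\pm=(\theta_1\pm\theta_2)/\sqrt2$ and $\alpha_\pm=(\alpha_1\pm\alpha_2)/\sqrt2$, and take $F=\omega\theta_+\alpha_+-\theta_-\alpha_-$. Use rates $1+c_i/10$ for $\theta_1,\alpha_1$ and $1-c_i/10$ for $\theta_2,\alpha_2$. The bracket for the singular value $\omega$ equals $\omega-\gamma/100$. Rates within 10% of their mean thus destabilize a game with condition number 100.

## 7. Conclusion

With local coordinate-wise rates, partial averaging can destroy the convergence of nodes that all solve the same game. The resulting error floor is given by (1), and reducing the step-size does not remove it. Our lower bound concerns the iterates, which is the criterion used in [1]. It makes no claim about their time averages. Like the bound in [1], our upper bound assumes bounded iterates and decaying momentum.

---

# Supplement

**Notation.** We translate so that $x_*=0$. The sampling error is $n_{i,k}=\hat g_{i,k}-\nabla F(z_{i,k})$, the consensus error is $e_k=\|\Pi Z_k\|$, and $\Delta_k=D_k-D_{k-1}$. Constants $C$ may change from line to line. Since $A$ preserves means,

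$$\bar z_k=\bar x_{k-1}-\eta\bar d_{k-1},\qquad\bar x_k=\bar x_{k-1}-\eta\bar d_k. \tag{3}$$

## S1. Technical Lemmas

**Lemma S1.** Under Assumptions A and C, the rates are non-increasing and lie in $[1/G_\infty,1/G_0]$, and $|d_{i,k}|\le C$. Moreover,

$$d_{i,k}=P_{i,k-1}\big(\nabla F(z_{i,k})+n_{i,k}\big)+r_{i,k},\qquad\sum_k\big(|r_{i,k}|+\|P_{i,k}-P_{i,k-1}\|\big)\le C. \tag{4}$$

*Proof.* By induction, the entries of $m_{i,k}$ are bounded by $G_\infty$, and those of $v_{i,k}$ and $\tilde v_{i,k}$ by $G_\infty^2$. Step 5 makes $\tilde v_{i,k}$ non-decreasing, so the total variation of $P_{i,k}$ is at most $d/G_0$. Finally,

$$r_{i,k}=\beta_{1,k}P_{i,k}(m_{i,k-1}-\hat g_{i,k})+(P_{i,k}-P_{i,k-1})\hat g_{i,k},$$

and $\sum_k\beta_{1,k}<\infty$. ∎

**Lemma S2.** With $C$ depending only on $\rho$,

$$e_k\le C\eta\gamma\max_{j<k}\|\Pi D_j\|,\qquad\|e\|_N\le C\eta\gamma\|D\|_N,\qquad\|\Pi Z+\eta\Gamma D\|_N\le C\eta\gamma\|\Delta\|_N .$$

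*Proof.* Unrolling steps 1 and 7 gives

$$\Pi Z_k=-\eta\sum_{j<k}A^{k-j+1}\Pi D_j-\eta A\Pi D_{k-1}.$$

By (2), the norms of the coefficients sum to at most $C\eta\gamma$. This proves the first bound, and Young's convolution inequality gives the second.

For the third, put $Y_k=\Pi X_k+\eta\Gamma D_k$, so that $Y_0=0$. Since $\Gamma-A\Pi=A\Gamma$,

$$Y_k=AY_{k-1}+\eta A\Gamma\Delta_k,\qquad\Pi Z_k+\eta\Gamma D_k=Y_k+\eta A\Pi\Delta_k .$$

Apply Young's inequality again. ∎

## S2. Proof of Theorem 5.1

Write $\nabla F(x)=Jx$ with $J=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}$. Let $J_\Sigma$ be the same matrix with $\Sigma\circ B$ in place of $B$. Then $J_\Sigma=\frac1M\sum_{i,j}\Gamma_{ij}P_iJP_j$.

At $\eta=0$, the iteration on $(X,D)$ has the eigenvalue 1 with multiplicity $d$. Its other eigenvalues have modulus at most $\rho^t$. By continuity, it suffices to locate $d$ eigenvalues near 1.

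Substitute $(X_k,Z_k,D_k)=\zeta^k(X,Z,D)$, with $\zeta\ne1$ near 1, and eliminate $X$. The iteration becomes

$$d_i=P_iJz_i,\qquad Z=-\eta\big(A^2(\zeta-A)^{-1}+A/\zeta\big)D. \tag{5}$$

Put $\zeta=1+\eta y$ with $y$ bounded. The projection of (5) by $\Pi$ reads $\Pi Z=-\eta(\Gamma+O(\eta))D$. For small $\eta$ it determines $\Pi Z$ from $\bar z$, analytically in $(\eta,y)$. Consequently,

$$\bar d=\big(J-\eta J_\Sigma J+O(\eta^2)\big)\bar z.$$

The mean of (5) is $\frac{y(1+\eta y)}{1+2\eta y}\bar z+\bar d=0$, that is,

$$\big(y+J-\eta(y^2+J_\Sigma J)+O(\eta^2)\big)\bar z=0 .$$

At $\eta=0$ the determinant has the $d$ simple roots $y=\pm\mathrm i\omega_j$. For $y=\mathrm i\omega_j$, the unit vector $e=(u_j,-\mathrm iu'_j)/\sqrt2$ is a right null vector, and $e^*$ is a left null vector because $J$ is normal. By the implicit function theorem, the root moves to $\mathrm i\omega_j+\eta y_1+O(\eta^2)$, where

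$$y_1=-\omega_j^2+e^*J_\Sigma Je=-\omega_j^2-\omega_ju_j^\top(\Sigma\circ B)u'_j .$$

Hence $|\zeta|^2=1+\eta^2(\omega_j^2+2y_1)+O(\eta^3)$, as claimed.

For the last statement, take $F=\omega\theta_+\alpha_++s\theta_-\alpha_-$ with $s=\pm1$, in the notation of Section 6. The bracket for the singular value $\omega$ equals

$$\frac s{2M}(p_1-p_2)^\top\Gamma(p'_1-p'_2)+O(\omega).$$

Since $\Gamma\ne0$, the first term is nonzero for almost every choice of rates. Choose $s$ to make it negative, and take $\omega$ small. ∎

## S3. Proof of Theorem 5.2

Put $g_k=\nabla F(\bar z_k)$, $u_k=\bar P_{k-1}g_k$, $u_0=0$, $G=\|g\|_N$ and $T=N^{-1/2}$. A sequence whose absolute sum is at most $C$ has $\|\cdot\|_N$-norm at most $CT$. This covers the summable terms in (4), and all boundary terms at $k=1$ below.

**Bounding the increments.** By (4), $\|D\|_N\le C(G+\|e\|_N+S+T)$. For small $\eta$, Lemma S2 then gives

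$$\|D\|_N\le C(G+S+T),\qquad\|e\|_N\le C\eta\gamma(G+S+T). \tag{6}$$

For $k\ge2$, (3) gives $\bar z_k-\bar z_{k-1}=-\eta(2\bar d_{k-1}-\bar d_{k-2})$. Also $\|Z_k-Z_{k-1}\|\le e_k+e_{k-1}+|\bar z_k-\bar z_{k-1}|$. Using (4), (6) and the Lipschitz property, we obtain

$$\|\Delta\|_N\le C(\eta G+S+T). \tag{7}$$

Given the past, the vectors $P_{i,k-1}n_{i,k}$ are independent and centred. Hence

$$\|\bar d-u\|_N\le C\big(\|e\|_N+S/\sqrt M+T\big)\le CU,\qquad U:=\eta G+S/\sqrt M+\eta\gamma S+T .$$

Further, $\|(u_k-u_{k-1})_k\|_N\le C(\eta\|\bar d\|_N+T)\le CU$. Therefore

$$\|(\bar d_{k-1}-u_k)_k\|_N+\|(\bar d_k-\bar d_{k-1})_k\|_N\le CU. \tag{8}$$

**Bounding the consensus error.** Let $Q_{i,k}=P_{i,k-1}\bar P_{k-1}^{-1}-I$. These diagonal matrices have mean zero over $i$, and $\frac1M\sum_i|Q_{i,k}x|^2\le\delta_k^2|x|^2$ for every $x$. Since $P_{i,k-1}g_k=u_k+Q_{i,k}u_k$, equation (4) gives

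$$\|\Pi D_k\|\le\delta_k|u_k|+C\big(e_k+\|(n_{i,k})_i\|+\|(r_{i,k})_i\|\big).$$

We have $\|\Gamma D_k\|\le\gamma\|\Pi D_k\|$. The third bound of Lemma S2, with (6) and (7), therefore yields

$$e_k\le\eta\gamma\big(\delta_k|u_k|+s_k\big),\qquad\text{where }\|s\|_N\le C(\eta G+S+T). \tag{9}$$

**The energy identity.** Write $|x|_k^2=x^\top\bar P_{k-1}^{-1}x$. Expanding squares in (3) gives

$$\eta^2|\bar d_{k-1}|_k^2=|\bar x_{k-1}|_k^2-|\bar x_k|_k^2+\eta^2|\bar d_k-\bar d_{k-1}|_k^2-2\eta\langle\bar P_{k-1}^{-1}\bar d_k,\bar z_k\rangle. \tag{10}$$

The first difference on the right sums to at most $C$, because $\bar x_k$ is bounded and $\bar P_k^{-1}$ is bounded and non-decreasing.

Insert (4) into the inner product. The noise contributes zero in expectation, and the terms $r_{i,k}$ contribute at most $C$ in total. Dropping the index $k$, the remaining part is

$$\frac1M\sum_i\langle(I+Q_i)\nabla F(z_i),\bar z\rangle=\frac1M\sum_i\langle\nabla F(z_i),z_i\rangle+\frac1M\sum_i\langle\nabla F(z_i)-g,\ \bar z-z_i+Q_i\bar z\rangle .$$

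Here $g$ could be subtracted because the vectors $\bar z-z_i+Q_i\bar z$ have mean zero. By Assumption B and Cauchy–Schwarz, the right side is at least $-Le_k(e_k+\delta_k|\bar z_k|)$.

**Combining the estimates.** Put $y^2=\frac1N\sum_k\mathbb E|u_k|_k^2$ and $\Theta=\|\delta^2\bar z\|_N$. Then $G\le y/\sqrt{p_-}$ and $\|u\|_N\le\sqrt{p_+}\,y$.

Sum (10), take expectations and divide by $\eta^2N$. By (8), the left side is at least $y^2-CyU$. Using (8) and (9) on the right,

$$y^2-CyU\le\frac{CT^2}{\eta^2}+CU^2+\frac{2L}\eta\|e\|_N^2+2\gamma L\sqrt{p_+}\,\Theta y+C\gamma\bar\delta(\eta G+S+T).$$

By (6) and the definition of $\mathcal E$,

$$U\le C(\eta y+\mathcal E),\qquad\|e\|_N^2/\eta\le C(\eta y^2+\mathcal E^2),\qquad\gamma\bar\delta(\eta G+S+T)\le C(\mathcal Ey+\mathcal E^2).$$

The last estimate uses $\gamma\bar\delta T=(\eta\gamma\bar\delta)(T/\eta)$. Thus

$$(1-C\eta)y^2\le\big(2\gamma L\sqrt{p_+}\,\Theta+C\mathcal E\big)y+C\mathcal E^2 .$$

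Solving this quadratic inequality and using $G\le y/\sqrt{p_-}$ proves the theorem. ∎

## S4. Proof of Theorem 5.3

In this section constants may depend on $W,\nu,\delta$ and the $\beta$'s, but never on $t$ or $\eta$. We fix $G_\infty$ first, then $R\le\frac1{32}$, and finally $\eta_0$.

### The game

Fix an eigenbasis of $W$ on $\mathbf 1^\perp$, normalized by $\|w\|=1$. Choose a basis vector $w$ with $Aw=\lambda w$ and $\lambda/(1-\lambda)=s\gamma$, where $s=\pm1$. Put $c=\delta w$. Then

$$\bar c=0,\qquad\|c\|=\delta,\qquad|c_i|\le\delta\sqrt M<1,\qquad\Gamma c=s\gamma c.$$

Use $\theta_\pm,\alpha_\pm$ as in Section 6, and identify $x$ with the pair of complex numbers $x^\pm=\theta_\pm+\mathrm i\alpha_\pm$. Define

$$F=\omega\theta_+\alpha_++h(\theta_+)-h(\alpha_+)-s\theta_-\alpha_-+\tfrac\nu2(\theta_-^2-\alpha_-^2),\qquad h(y)=\tfrac\nu2\max(|y|-R,0)^2 .$$

Start from $x_0^+=x_0^-=R$. The game is convex-concave, and

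$$\nabla F^+=-\mathrm i\omega x^++h'(\theta_+)+\mathrm ih'(\alpha_+),\qquad\nabla F^-=qx^-,\qquad q=\nu+\mathrm is.$$

This field is $(1+\nu)$-Lipschitz and satisfies Assumption B. Moreover,

$$\langle\nabla F(x),x\rangle\ge\nu|x|(|x|-\sqrt2R),\qquad|\nabla F(x)|\ge(\omega-\nu)|x|,\qquad|\nabla F(x)|\ge\omega\min\{|x^+|,R\}. \tag{11}$$

The first two bounds follow from $yh'(y)\ge\nu(y^2-R|y|)$ and $|h'(y)|\le\nu|y|$. For the third, suppose $\theta_+\alpha_+\ge0$. The real part of $\nabla F^+$ then has modulus at least $\omega|\alpha_+|$. This suffices if $|\alpha_+|\ge R$. Otherwise the imaginary part equals $-\omega\theta_+$, so $|\nabla F^+|\ge\omega|x^+|$. The case $\theta_+\alpha_+<0$ is symmetric.

The target rates $P_i^*$ are $1+c_i$ on $\theta_1,\alpha_1$ and $1-c_i$ on $\theta_2,\alpha_2$. In complex coordinates,

$$P_i^*(x^+,x^-)=(x^++c_ix^-,\ c_ix^++x^-).$$

For part (b), set $\tilde v_{i,0}$ equal to the diagonal of $(P_i^*)^{-2}$. Its entries exceed $\frac14$.

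### The samples

Consider one coordinate that starts with $\tilde v_0=\frac14$, receives the gradient $a$ at time 1, and receives zero afterwards. Let $\Psi(a)$ be its final value of $\tilde v$. Since $v_k=(1-\beta_2)\beta_2^{k-1}a^2$, this value is reached in bounded time when $a$ is bounded. Thus $\Psi$ is continuous. Also $\Psi(0)=\frac14$ and $\Psi(a)\ge(1-\beta_3)(1-\beta_2)a^2$. By the intermediate value theorem, there are vectors $a_i\in\mathbb R^4$ with $|a_i|\le C$ such that the gradients $a_i,0,0,\dots$ produce the final rates $P_i^*$.

Let $l_a$ be the affine function with $l_a(x_0)=F(x_0)$ and signed gradient $a$. Let $\varphi$ be a smooth cutoff with values in $[0,1]$ and gradient at most $C/R$. It equals 1 within distance $R/4$ of $x_0$ and vanishes beyond distance $R/2$. Draw $\xi=(\chi,a)$ uniformly from $\{\pm1\}\times\{0,a_1,\dots,a_M\}$, and set

$$f(x;\xi)=F(x)+\chi\,\varphi(x)\big(l_a(x)-F(x)\big).$$

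The samples are unbiased. Since $|l_a-F|\le CR$ on the support of $\varphi$, we have $|\nabla f-\nabla F|\le C_0$ with $C_0$ independent of $R$. Within distance $R/4$ of $x_0$, the sample $(1,a)$ has gradient exactly $a$.

On the ball $\mathcal B$ of radius $\frac18$ we have $|\nabla F|\le\frac14$. So Assumption A holds with $G_\infty=C_0+(1-\delta\sqrt M)^{-1}$.

### Step 1: the iterates are bounded for every realization

Suppose that all queries up to time $k$ lie in $\mathcal B$, which is true for $k=1$. Then $|d_{i,j}|\le C$ for $j\le k$. By (3) and Lemma S2,

$$|z_{i,j}-\bar x_{j-1}|\le C\eta\qquad(j\le k+1). \tag{12}$$

Put $H_j=\bar x_j^\top\bar P_j^{-1}\bar x_j$, so that $H_0\le2R^2G_\infty$. Let $1\le j\le k$.

If $|\bar x_{j-1}|\le4R$, then $H_j\le25R^2G_\infty$ for small $\eta$.

Otherwise, no query at time $j$ lies in the support of $\varphi$. Hence $\bar d_j=\bar P_j\nabla F(\bar x_{j-1})+O(\eta+\beta_{1,j})$. By (11), $\langle\nabla F(\bar x_{j-1}),\bar x_{j-1}\rangle\ge8\nu R^2$. Put $\mu_j=\det\bar P_{j-1}/\det\bar P_j\ge1$. Since the rates are non-increasing, $\bar P_j^{-1}\preceq\mu_j\bar P_{j-1}^{-1}$. For small $\eta$ we get

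$$H_j\le\mu_jH_{j-1}-16\eta\nu R^2+C\eta(\eta+\beta_{1,j})\le\mu_jH_{j-1}+C\eta\beta_{1,j}.$$

As $\prod_j\mu_j\le(2G_\infty)^4$, the two cases together give

$$|\bar x_k|^2\le2H_k\le2(2G_\infty)^4(25R^2G_\infty+C\eta).$$

Choose $R$, and then $\eta_0$, so that this forces $|\bar x_k|\le\frac1{16}$. By (12), the queries at time $k+1$ lie in $\mathcal B$. This proves Assumption C by induction. The same argument covers a single node and exact averaging.

### Step 2: the rates freeze and the noise stops

For part (a), fix a large constant integer $\tau\ge256$. Consider the event on which, at every node $i$:

- all samples in the first batch equal $(1,a_i)$;
- all samples in batches $2,\dots,\tau$ equal $(1,0)$;
- $|n_{i,k}|_\infty\le k^{-1/4}$ for all $k>\tau$.

The first two conditions have probability bounded below by a positive constant. Given them, Hoeffding's inequality bounds the probability that the third fails by $\sum_{k>\tau}8M\exp(-\sqrt k/(2C_0^2))$. This is at most $\frac12$ for large $\tau$. So the event has probability at least some $\pi_0>0$, independent of $t$ and $\eta$. We work on this event.

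For small $\eta$, the first $\tau$ queries of every node are within $R/4$ of $x_0$. Node $i$ therefore receives the gradients $a_i,0,\dots,0$. With $\tau$ large enough, $v_{i,\tau}\le\frac14$ and $P_{i,\tau}=P_i^*$. Afterwards $|\hat g_{i,k}|_\infty\le\frac14+\frac14$, so $v_{i,k}\le\frac14\le\tilde v_{i,k-1}$. The rates never change again.

Define the stack $E_k$ by

$$D_k=\big(P_i^*\nabla F(z_{i,k})\big)_i+E_k .$$

Then $\|E_k\|\le Ck^{-1/4}$ for all $k$. By (12) and $\bar c=0$, we have $\bar d_k^-=q\bar x_{k-1}^-+O(\eta+k^{-1/4})$. Since $|1-\eta q|\le1-\eta\nu/2$ for small $\eta$, iterating (3) from time $\lfloor k/2\rfloor$ gives

$$|\bar x_k^-|\le C\big(e^{-\eta\nu k/4}+\eta+k^{-1/4}\big).$$

For small $\eta$ and $k>\eta^{-6/5}$, it follows that $|z_{i,k}^-|<R/2$. These queries lie outside the support of $\varphi$, so $\|E_k\|\le C\beta_{1,k}$ from then on. Consequently,

$$\eta\sum_{k\ge1}\|E_k\|\le C\eta^{1/10}. \tag{13}$$

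In part (b) the gradients are bounded by $\frac14$, so the rates equal $P_i^*$ throughout. Then $\|E_k\|\le C\beta_{1,k}$ for all $k$, and (13) holds as well.

### Step 3: an expanding mode, uniformly in $t$

On stacks in $\mathbb C^M\times\mathbb C^M$, use the bilinear pairing $(a,X)=\frac1M\sum_i(a_i^+x_i^++a_i^-x_i^-)$. Let $K=\operatorname{diag}(-\mathrm i\omega,q)$, and let $P^*$ apply $P_i^*$ at node $i$. The maps $A$, $K$ and $P^*$ are symmetric for this pairing.

**Lemma S3.** For small $\eta$ there are $u\in\mathbb C$ with $|u|\le2\eta\omega$ and a stack $a=(\mathbf 1,0)+O(\eta)$ such that $\zeta=1/(1-u)$ and $p=(I+uA)a$ satisfy $|\zeta|>1$ and

$$(\zeta-A)a=-\eta AKP^*p. \tag{14}$$

*Proof.* Normalize $\bar a^+=1$, and let $u$ range over the disc $\Omega=\{|u-\mathrm i\eta\omega|\le\eta\omega\nu/2\}$. Put $\Gamma_\zeta=(\zeta-A\Pi)^{-1}A\Pi$. Then $\|\Gamma_\zeta-\Gamma\|\le C\eta\gamma$. With entrywise products, (14) splits into

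$$\Pi a^+=\mathrm i\eta\omega\,\Gamma_\zeta(p^++cp^-),\qquad\Pi a^-=-\eta q\,\Gamma_\zeta(cp^++p^-), \tag{15}$$

$$\Big(\frac{\zeta-1}\eta+q(1+u)\Big)\bar a^-=-q\operatorname{mean}(cp^+), \tag{16}$$

$$u=\mathrm i\eta\omega(1-u)\big(1+u+\operatorname{mean}(cp^-)\big). \tag{17}$$

The coefficient on the left of (16) has real part at least $\nu/2-C\eta\ge\nu/4$. Since $\bar c=0$, equation (16) makes $\bar a^-$ a bounded linear function of $\Pi a^+$. After this substitution, (15) is an affine fixed-point equation with Lipschitz constant $O(\eta)$. It has a unique solution, continuous in $u$, and $\Pi a^\pm$ and $\bar a^-$ are $O(\eta\gamma)$.

Substituting these bounds back into (15) gives $\Pi a^-=-\eta qs\gamma c+O(\eta^2\gamma)$. Hence

$$\operatorname{mean}(cp^-)=-\eta qs\gamma\delta^2+O(\eta^2\gamma).$$

By (2) and the definition of $\omega$, we have $\gamma\le C\omega$. So (17) becomes

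$$u=\mathrm i\eta\omega\big(1-\eta qs\gamma\delta^2+O(\eta^2\omega)\big).$$

The right side is continuous in $u$ and maps $\Omega$ into itself for small $\eta$. Brouwer's theorem gives a solution. Since $q=\nu+\mathrm is$, this solution satisfies

$$\operatorname{Re}u=\eta^2\omega\gamma\delta^2+O(\eta^3\omega^2),\qquad|u|^2=\eta^2\omega^2(1+O(\eta)).$$

Finally, $2\gamma\delta^2\ge(1+\nu)\omega$, so

$$1-|1-u|^2=2\operatorname{Re}u-|u|^2\ge\eta^2\omega^2(\nu-C\eta)>0 .$$

Thus $|\zeta|>1$. ∎

### Step 4: the iterates never approach the solution

Define $\ell_k=(a,X_k)+\eta(Aa-p,D_k)$. Step 7 of the algorithm gives $\ell_k=(Aa,X_{k-1})-\eta(p,D_k)$.

Suppose that $|z_{i,k}^+|\le R$ for all $i$. Then $h'$ vanishes at every query, so $D_k=P^*KA(X_{k-1}-\eta D_{k-1})+E_k$. Using (14) and the identity $\zeta(Aa-p)=(A-\zeta)a$, we obtain

$$\ell_k=\zeta\ell_{k-1}-\eta(p,E_k). \tag{18}$$

The stacks $X_k$ and $D_k$ are bounded by Step 1, so $\ell_k=\bar x_k^++O(\eta)$. By (3) and (12), there is a constant $C_1$ such that

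$$|\ell_0-R|\le C_1\eta,\qquad|\ell_k-\ell_{k-1}|\le C_1\eta,\qquad|z_{i,k}^+-\ell_{k-1}|\le C_1\eta .$$

Whenever $|\ell_{k-1}|<R-C_1\eta$, equation (18) therefore applies and gives $|\ell_k|\ge|\ell_{k-1}|-C\eta\|E_k\|$.

Given $k$, consider the last $j\le k$ with $|\ell_j|\ge R-C_1\eta$. It exists because $j=0$ qualifies. The next step loses at most $C_1\eta$, and all later losses are controlled by (13). Hence

$$|\ell_k|\ge R-2C_1\eta-C\eta^{1/10}\qquad\text{for all }k.$$

For small $\eta$, every $|z_{i,k}^+|$ and every $|\bar z_k^+|$ is thus at least $R/2$. Parts (a) and (b) now follow from (11). ∎

**Remark.** The example also meets the global assumptions of [1] after a change outside $\mathcal B$. Let $\psi$ be smooth, equal to the identity on $[-1,1]$, and locally constant outside $[-2,2]$. Replace each of $\theta_\pm,\alpha_\pm$ in $F$ by its image under $\psi$, and add $\sum_\pm(h_1(\theta_\pm)-h_1(\alpha_\pm))$. Here $h_1$ is $C^1$ and vanishes on $[-1,1]$, and $h_1''$ is a large constant on $1<|y|<2$ and zero elsewhere. This constant dominates the terms containing $\psi''$. The new game is convex-concave, has a bounded Lipschitz gradient, and produces the same iterates.

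## S5. Proofs of the Corollaries

**Corollary 5.4.** With $b_k=k+1$ we have $S\to0$. Since $\delta_k$ is bounded, Theorem 5.2 and (2) give $\limsup_N\|\nabla F(\bar z)\|_N\le C\rho^t$. So some iterate is an $\epsilon$-SFNE whenever $C\rho^t<\epsilon$.

Conversely, the game in Theorem 5.3(a) satisfies $\mathbb E|\nabla F(\bar z_k)|^2\ge\pi_0\omega^2R^2/4\ge\rho^{2t}/C$ for every $k$. Both constants are independent of $t$, and taking logarithms proves the claim. ∎

**Corollary 5.5(a).** Let $\Lambda$ be the maximum of $|\hat g_{i,k}-\hat g_{j,k}|$ over all nodes $i,j$ and all $k\le N$.

In each coordinate, $\sqrt{v_{i,k}}$ is a weighted Euclidean seminorm of the gradient history, with total weight at most 1. It therefore differs between nodes by at most $\Lambda$. Step 5 makes $\sqrt{\tilde v_{i,k}}$ a 1-Lipschitz function of $(\sqrt{\tilde v_{i,k-1}},\sqrt{v_{i,k}})$ in the maximum norm. By induction from the equal initial values, it too differs between nodes by at most $\Lambda$. The same holds for $m_{i,k}$. Thus $\delta_k\le C\Lambda$ and $\|\Pi D_k\|\le C\Lambda$.

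Lemma S2 now gives $|z_{i,k}-z_{j,k}|\le2\sqrt M e_k\le C\sqrt M\eta\Lambda$. Hence

$$\Lambda\le C\sqrt M\eta\Lambda+2\max_{i,\,k\le N}|n_{i,k}| .$$

The condition on $\eta$ absorbs the first term on the right. Hoeffding's inequality and a union bound then give $\bar\delta^2\le C\,\mathbb E\Lambda^2\le C\log(2MN)/b$. We may take $\sigma^2\le dG_\infty^2$, so $S^2\le C/b$. Also $\|\delta^2\bar z\|_N\le C\bar\delta$. Substituting these bounds into Theorem 5.2 proves the claim. ∎

**Corollary 5.5(b).** The proof of Theorem 5.2 uses only that the rates are adapted, non-increasing and contained in $[1/G_\infty,1/G_0]$. It therefore applies to the modified method.

The network is connected because $\rho<1$. Hence $P_{j,k+M}\le P_{i,k}$ entrywise for all $i,j$. In each coordinate,

$$\max_iP_{i,k}-\min_iP_{i,k}\le\max_iP_{i,k}-\max_iP_{i,k+M}.$$

The right side sums over $k$ to at most $M/G_0$. Thus $\sum_k\delta_k\le CM$, and so $\bar\delta^2\le CM/N$. Theorem 5.2 completes the proof. ∎
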